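# Localized Information Theoretical Bounds without Variance or Boundedness Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang's localized bound controls the risk of the Gibbs algorithm by a ratio of prior masses. It requires a variance condition and a tail condition on the loss. We prove a localized bound that requires neither. For every loss and every prior, we construct a posterior whose mixture risk satisfies an oracle inequality with leading constant one under every distribution, in expectation and with high probability. For mixable losses, including the unbounded log-loss, the mixture risk bounds the risk of an actual predictor. The result contains the progressive mixture bound and, up to constants, the localized bound known for bounded least squares, which it can improve by a factor $\ln n$. The proof rests on an exponential inequality for pairwise comparisons. We also remove the variance condition for the Gibbs algorithm itself when the loss is bounded, and give lower bounds of the same form for arbitrary priors.**

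***Index Terms*— aggregation, Gibbs algorithm, localization, lower bound, misspecification, PAC-Bayes**

## I. Introduction

This paper develops localized risk bounds that need no condition linking the loss, the class of predictors and the data distribution.

Let $Z,Z_1,\dots,Z_n$ be independent with common distribution $P$. A predictor $\theta\in\mathcal G$ has loss $\ell_\theta(z)\in[0,\infty]$ and risk $R(\theta)=\mathbf E\,\ell_\theta(Z)$. We fix a prior $\pi$ with $\pi(R<\infty)>0$ and write
$$\Phi(\beta)=\mathbf E_{\theta\sim\pi}e^{-\beta R(\theta)} .$$
A *posterior* is any sample-dependent probability measure $\hat\pi$ on $\mathcal G$. Our procedures use only differences of losses, so non-negativity may be replaced by any integrable lower bound.

The main upper bound of Zhang [1, Theorems 4.2 and 4.3] concerns the Gibbs posterior $d\hat\pi_\rho\propto\exp(-\rho\sum_i\ell_\theta(Z_i))\,d\pi$. It assumes that the suitably centered loss satisfies the variance condition $\mathbf E\,\ell_\theta(Z)^2\le K_0R(\theta)$, and that it is bounded below or obeys Bernstein moment conditions. The conclusion is that, for a constant $\beta_\rho\in(0,1)$ and all $\alpha\in[0,1)$,
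$$\mathbf E\,\mathbf E_{\theta\sim\hat\pi_\rho}R(\theta)\le\frac{1}{(1-\alpha)\beta_\rho\rho n}\ln\frac{\Phi(\alpha\beta_\rho\rho n)}{\Phi(\rho n)} .\tag{1}$$
The numerator is the localization term. It turns the parametric rate $\ln n/n$ into $1/n$.

The variance condition can fail for a misspecified non-convex class. An estimator with values in $\mathcal G$ may then have excess risk of order $n^{-1/2}$, and predictors have to be mixed [4]. For $\rho>0$ and a probability measure $\nu$ on $\mathcal G$, we therefore define
$$f_\theta=e^{-\rho\ell_\theta},\qquad f_\nu=\mathbf E_{\theta\sim\nu}f_\theta,\qquad M(\nu)=-\frac1\rho\mathbf E\ln f_\nu(Z),$$
and call $M(\nu)$ the *mixture risk*. If the loss is $\rho$-mixable [2], then $\nu$ determines a predictor with risk at most $M(\nu)$. For the log-loss with $\rho=1$, this is the mixture density. For a $\rho$-exp-concave loss, it is the mean prediction.

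The progressive mixture rule [3]–[5] needs no condition and achieves
$$\mathbf E\,M(\hat\pi)\le-\frac{\ln\Phi(\rho(n+1))}{\rho(n+1)},\tag{2}$$
but this bound is not localized. The closest result to ours is that of Mourtada, Vaškevičius and Zhivotovskiy [6]. They obtain localized bounds with leading constant one and no variance condition for the squared loss, assuming bounded responses and predictors when the design is random. Grünwald and Mehta [7] treat unbounded losses under their central and witness conditions. Baraud [8] obtains localized bounds for Hellinger, total variation and related losses, with a constant larger than one in front of the approximation error.

Our main result, Theorem 4.1, is localized and holds in the full generality of (2). To our knowledge it is the first such bound.

Section II presents the basic inequality, and Section III turns it into estimators. Section IV contains the risk bounds, Section V the examples, and Section VI the lower bounds. Longer proofs are collected in Section VII, and Section VIII concludes. All functions are assumed jointly measurable.

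## II. Pairwise Information Exponential Inequality

We compare two predictors through the bounded antisymmetric function
$$\tau_{\theta,\theta'}=\frac{f_\theta-f_{\theta'}}{f_\theta+f_{\theta'}}=\tanh\frac{\rho(\ell_{\theta'}-\ell_\theta)}2,$$
where $0/0=0$. Transforms of this kind underlie the robust tests of Baraud and Birgé [9]. Put $\mu(\theta,\theta')=\mathbf E\,\tau_{\theta,\theta'}(Z)$ and $V(\theta,\theta')=\mathbf E\,\tau_{\theta,\theta'}(Z)^2$, and let
$$K_m(\theta,\theta')=\frac{e^{-mV(\theta,\theta')/48}}{\cosh(m\mu(\theta,\theta')/8)},\qquad \kappa_m(\theta)=\mathbf E_{\theta'\sim\pi}K_m(\theta,\theta').$$
Thus $\kappa_m(\theta)\le1$ is the prior mass of a soft neighborhood of $\theta$. For integers $0\le m\le N$ with $N\ge1$, define the *local resolvability*
$$\begin{aligned}r_{m,N}&=-\frac1{\rho N}\ln\mathbf E_{\theta\sim\pi}\frac{e^{-\rho NR(\theta)}}{\kappa_m(\theta)}\\&=\inf_\nu\left[\mathbf E_{\theta\sim\nu}R(\theta)+\frac{D_{KL}(\nu\|\pi)+\mathbf E_{\theta\sim\nu}\ln\kappa_m(\theta)}{\rho N}\right].\end{aligned}\tag{3}$$
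The second form follows from the Gibbs variational formula. We abbreviate $r_N=r_{N,N}$.

The measure $d\pi/\kappa_m$ depends on $P$, so it cannot be used as a prior. The next lemma provides an empirical substitute. For a finite uniform prior, it is a known inequality on the column sums of reciprocal matrices [10].

*Lemma 2.1:* Let $T(\theta,\theta')=-T(\theta',\theta)$ be bounded, and let $w(\theta)=1/\mathbf E_{\theta'\sim\pi}e^{T(\theta,\theta')}$. Then
$$W:=\mathbf E_{\theta,\theta'\sim\pi}\,w(\theta)^2e^{T(\theta,\theta')}\le1 .$$

*Proof:* Integrating over $\theta'$ gives $W=\mathbf E_{\theta\sim\pi}w(\theta)$. By symmetry,
$$W=\tfrac12\mathbf E_{\theta,\theta'}\left[w(\theta)^2e^{T(\theta,\theta')}+w(\theta')^2e^{-T(\theta,\theta')}\right]\ge\mathbf E_{\theta,\theta'}w(\theta)w(\theta')=W^2.\qquad\blacksquare$$

Given $m$ observations, take
$$T(\theta,\theta')=-\frac14\sum_{i=1}^m\tau_{\theta,\theta'}(Z_i).$$
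Draw $(\theta,\theta')$ with density $w(\theta)^2e^{T(\theta,\theta')}/W$ relative to $\pi\times\pi$. Independently, draw $a$ uniformly from $\{\frac m{16N},\frac{3m}{16N}\}$. Let $\hat Q$ be the distribution of the two-point measure
$$\omega=(1-a)\delta_\theta+a\delta_{\theta'} .$$

Here $\theta'$ is a challenger that performs well against $\theta$ on the sample. A challenger that wins by chance reduces the weight of $\theta$, but mixing with it lowers the risk enough to compensate. Exponentially weighted challengers appear in [8], and two-point mixtures in Audibert's star algorithm [11].

For any distribution $Q$ of mixtures $\omega$, denote its global resolvability by
$$g_N(Q)=-\frac1{\rho N}\ln\mathbf E_{\omega\sim Q}e^{-\rho NM(\omega)} .$$

*Theorem 2.1 (Pairwise Information Exponential Inequality):* For every loss, prior and distribution,
$$\mathbf E\exp\left[\rho N\big(g_N(\hat Q)-r_{m,N}\big)\right]\le1 .$$

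Consequently, a global bound for the learned prior $\hat Q$ yields a local bound for $\pi$.

## III. Sequential Mixing

We now describe estimators that attain the global resolvability. Fix an increasing concave function $\phi$ with $\phi(1)=1$. Starting from $Q_1=Q$, and using observations independent of $Q$, put
$$\nu_j=\mathbf E_{\omega\sim Q_j}\,\omega,\qquad dQ_{j+1}(\omega)\propto\phi\!\left(\frac{f_\omega(Z_j)}{f_{\nu_j}(Z_j)}\right)dQ_j(\omega).\tag{4}$$
No update is made if $f_{\nu_j}(Z_j)=0$. We use three rules.

- *Rule A.* Take $\phi(x)=x$ and average $\nu_1,\dots,\nu_N$. This uses $N-1$ observations.
- *Rule B of length $k$.* Take $\phi(x)=(1+x)/2$ and average $\nu_1,\dots,\nu_k$. This uses $k-1$ observations.
- *Rule C, for an integer $t\ge1$.* Let $k=8tN$ and $c_j=(k-j)/(k-1)$. Run (4) on $k-1$ observations with $\phi(x)=((1+x)/2)^{1/(2t)}$, and form $\bar\nu=\frac2k\sum_{j<k}c_j\nu_j$. Replace each $\omega$ by $(\omega+\bar\nu)/2$, restart from $Q$, and apply Rule B of length $k$ to fresh observations. This uses fewer than $16tN$ observations.

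We say that the loss has *range $B$* if it is finite and $|\ell_\theta(z)-\ell_{\theta'}(z)|\le B$ for all $\theta,\theta',z$.

*Proposition 3.1:* Suppose that $g_N(Q)<\infty$.

1) Rule A satisfies $\mathbf E\,M(\hat\pi)\le g_N(Q)$.

2) If the loss has range $B$, then Rule B of length $2N$ satisfies
$$\mathbf E\exp\left[\frac{\rho N}{2+\rho B}\big(M(\hat\pi)-g_N(Q)\big)\right]\le1 .$$

3) Rule C satisfies $M(\hat\pi)\le g_N(Q)+1/(\rho N)$ with probability at least $1-2e^{-t}$.

Part 1 is (2). Part 2 is, up to constants, due to van der Hoeven, Zhivotovskiy and Cesa-Bianchi [12], and its update is that of [13]. Rule C borrows from Compton et al. [14] the idea of averaging each candidate with a pilot mixture. We prove all three parts in Section VII-B.

## IV. Localized Risk Bounds

### A. A general convergence bound

*Theorem 4.1 (Local Resolvability Bound):* Fix a loss, a prior $\pi$ and $\rho>0$. In each case below there is a posterior $\hat\pi$, constructed without knowledge of $P$, that satisfies the stated bound for every $P$.

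1) If $0\le m\le N$ and $m+N\le n+1$, then
$$\mathbf E\,M(\hat\pi)\le r_{m,N}.$$

2) If $t\ge1$ is an integer and $17tN\le n$, then with probability at least $1-3e^{-t}$,
$$M(\hat\pi)\le r_N+\frac6{\rho N}.$$

3) If $3N\le n+1$ and the loss has range $B$, then for each $t>0$, with probability at least $1-e^{-t}$,
$$M(\hat\pi)\le r_N+\frac{(2+\rho B)\,t}{\rho N}.$$
In this case $\hat\pi$ depends on neither $B$ nor $t$.

The choice $m=0$ gives exactly (2). For bounds in expectation we use $m=N=\lfloor(n+1)/2\rfloor$ from now on.

For example, under a uniform prior on a finite class, (3) shows that every $\theta$ satisfies
$$r_N\le R(\theta)+\frac1{\rho N}\ln\sum_{\theta'\in\mathcal G}K_N(\theta,\theta').$$
The size of the class is thus replaced by the number of near neighbors of the comparator.

### B. Refined convergence bounds

The local resolvability can be bounded by a ratio of prior masses in two ways. The first has the form of (1).

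*Corollary 4.1 (Localization by Risk):* If the loss has range $B$ and $\alpha=1/\max(16,48\rho B)$, then
$$r_N\le\frac1{\rho N}\ln\frac{2\,\Phi(\alpha\rho N)}{\Phi((1+\alpha)\rho N)} .$$

The second needs no assumption on the loss. Note that $\sqrt V$ is a pseudo-metric, by the subadditivity of $\tanh$ and Minkowski's inequality.

*Corollary 4.2 (Localization by Distance):* Let $\delta$ be any pseudo-metric with $\delta^2\le V$. For every $\theta_0\in\mathcal G$,
$$r_N\le\frac1{\rho N}\ln\frac{\mathbf E_{\theta\sim\pi}\exp[-N\delta(\theta,\theta_0)^2/96]}{\mathbf E_{\theta\sim\pi}\exp[-\rho NR(\theta)-N\delta(\theta,\theta_0)^2/48]} .$$

*Remark 4.1:* Under Zhang's conditions, Theorem 4.1 also bounds the risk of the randomized estimator, whether or not the loss is mixable. In the bounded-loss case of [1, Theorem 4.2], with $\rho K_0\le1/2$, it gives
$$\mathbf E\,\mathbf E_{\theta\sim\hat\pi}R(\theta)\le\frac1{\beta_\rho\rho N}\ln\frac{2\,\Phi(\rho N/32)}{\Phi(35\rho N/32)} .$$
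This is (1) up to constants and an additive term of order $1/n$.

For losses of bounded range, the variance condition can be removed without changing Zhang's posterior.

*Theorem 4.2 (Gibbs Algorithm):* Suppose that the loss has range $B$. Let $0<\eta\le\frac1{10}\min(\rho,1/B)$ and $\beta=\eta(n+1)$. The Gibbs posterior with learning rate $\eta$ satisfies
$$\mathbf E\,M(\hat\pi_\eta)\le\frac2\beta\ln\frac{\Phi(\beta/2)}{\Phi(\beta)} .$$

Høgsgaard, Rebeschini and Wegel [15] showed that the Gibbs posterior mean attains the global rate $\ln|\mathcal G|/n$ without a variance condition. Theorem 4.2 combines a leave-one-out argument of that kind with the change of prior used in [1], [4], [6].

### C. Rates under local prior conditions

Write $R^*=\inf_\theta R(\theta)$.

*1) Doubling priors:* Say that a function $S\ge0$ on $\mathcal G$ has *dimension $d$* if $\pi(S\le2\epsilon)\le2^d\pi(S\le\epsilon)$ for all $\epsilon>0$. Since $\mathbf E_\pi e^{-bS}=\int_0^\infty\pi(S\le x/b)e^{-x}dx$, this implies
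$$\mathbf E_\pi e^{-aS}\le(2b/a)^d\,\mathbf E_\pi e^{-bS}\qquad(0<a\le b).$$

If the loss has range $B$ and $R-R^*$ has dimension $d$, then Corollary 4.1 gives
$$r_N\le R^*+\frac{\ln2+d\ln(2+2/\alpha)}{\rho N}.$$
The range enters only through its logarithm.

For an arbitrary loss, suppose that $\delta(\cdot,\theta_0)^2$ has dimension $d$ and that $\rho(R(\theta)-R(\theta_0))\le L\,\delta(\theta,\theta_0)^2$ for all $\theta$, where $L\ge0$. Then Corollary 4.2 gives
$$r_N\le R(\theta_0)+\frac{d\ln(4+192L)}{\rho N}.\tag{5}$$
Only an upper bound on the excess risk is used here, whereas the variance condition is a lower bound. The risk may be flat or have many minimizers.

*2) Isolated atoms:* Suppose that $A=\{\theta:V(\theta,\theta_0)=0\}$ has positive prior mass and that $V(\cdot,\theta_0)\ge v>0$ outside $A$. Corollary 4.2 gives
$$r_N\le R(\theta_0)+\frac{e^{-Nv/96}}{\rho N\,\pi(A)} .$$
So for every finite class with a uniform prior, the bound on the expected excess risk is exponentially small, even when distinct predictors tie for the minimum. Exponential rates for bounded least squares are studied in [16].

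## V. Some Examples

### A. Conditional density estimation

For the log-loss with $\rho=1$, Theorem 4.1 bounds the log-loss of the mixture density. The convexity and moment assumptions of [1, Theorem 5.1] are no longer needed.

For a concrete case, let $X\ne0$ be rotation invariant in $\mathbb R^{d+1}$, and let $\pi$ be uniform on the unit sphere. Consider the model in which $Y$ given $X$ is normal with mean $\operatorname{sign}\langle\theta,X\rangle$ and variance one. Up to a term free of $\theta$, the loss is $|Y|-Y\operatorname{sign}\langle\theta,X\rangle$. Of the true conditional law we assume only that
$$\mathbf E[\,|Y|\mid X]\le A,\qquad\mathbf E[\tanh^2Y\mid X]\ge v>0 .$$

Let $\Delta(\theta,\theta')$ be the probability that the two signs differ. Then $V\ge v\Delta$ and $|R(\theta)-R(\theta')|\le2A\Delta$. The quantity $\Delta$ is proportional to the angle between $\theta$ and $\theta'$. A cap of angular radius $r$ has mass proportional to $\int_0^r\sin^{d-1}x\,dx$, so $\sin2x\le2\sin x$ shows that $\Delta(\cdot,\theta_0)$ has dimension $d$. By (5) with $\delta^2=v\Delta$,
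$$\mathbf E\,M(\hat\pi)\le R^*+\frac{2d\ln(4+384A/v)}n .$$
The class is non-convex and may be misspecified, and the loss need not have a finite variance.

### B. Least squares regression

Let responses and predictions lie in $[-1,1]$. The squared loss is then $\frac18$-exp-concave and has range $4$. The local complexity of [6] is the non-increasing function $C(\beta)=-\Phi'(\beta)/\Phi(\beta)$. By part 3 of Theorem 4.1 and Corollary 4.1, with probability at least $1-e^{-t}$ the posterior mean has risk at most
$$C(N/192)+\frac{6+20t}N,\qquad N=\lfloor(n+1)/3\rfloor .$$
This is the bound of [6, Theorem 3] up to constants.

The full theorem is stronger. Let $X$ be uniform on $[0,1]$ and $Y\in\{-1,1\}$. Use the predictors $\operatorname{sign}(x-\theta)$ with a uniform prior on $[0,1]$. Then $V=\tanh^2(1/4)\,|\theta-\theta'|$, and (5) applies with $d=1$ and $L=9$. Hence
$$r_N\le R^*+60/N$$
for every conditional law of $Y$.

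For comparison, fix $\beta>1$, put $s=(\ln\beta)/\beta$, and let $\mathbf E[Y\mid X]=\frac14\mathbf 1(X\le s)$. Then $R(\theta)-R^*=\min(\theta,s)$, so
$$C(\beta)-R^*\ge\frac{s(1-s)e^{-\beta s}}{1/\beta+(1-s)e^{-\beta s}}\ge\frac{\ln\beta}{3\beta}.$$
For this class and prior, the bound of [6] is therefore of order at least $\ln n/n$ in the worst case, while ours is of order $1/n$.

## VI. Lower Bounds

Corollary 4.2 involves two geometries: a testing distance in the numerator and the risk in the denominator. We show that such a ratio is unavoidable for every prior and every pair of Euclidean geometries. Unlike the matching argument in [1, Section VI], this requires no regularity of the prior.

Let $u$ and $v$ be bounded maps from $\mathcal G$ into Euclidean spaces, with $\|u_\theta-u_{\theta'}\|\le\min(1,\|v_\theta-v_{\theta'}\|)$. Define
$$\Lambda(a,b)=\mathbf E_{\theta\sim\pi}\ln\frac{\mathbf E_{\theta'\sim\pi}\,e^{-a\|u_\theta-u_{\theta'}\|^2}}{\mathbf E_{\theta'\sim\pi}\,e^{-b\|v_\theta-v_{\theta'}\|^2}} .$$
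Put $q=1/(n+1)$. Under $P_\theta$, an observation is

- $(0,X)$ with $X\sim\mathcal N(u_\theta,I)$, with probability $1-q$;
- $(1,X')$ with $X'\sim\mathcal N(v_\theta/\sqrt q,I)$, with probability $q$.

Then $D_{KL}(P_\theta\|P_{\theta'})$ lies between $\frac12\|v_\theta-v_{\theta'}\|^2$ and $\|v_\theta-v_{\theta'}\|^2$. The rare observations contribute at most $q$ to $|\mu|$ and $V$, so the kernel $K_N$ is governed by $u$.

*Theorem 6.1:* Let $\mathcal B_n=\inf_{\hat P}\mathbf E_{\theta\sim\pi}\mathbf E_{P_\theta^n}D_{KL}(P_\theta\|\hat P)$, where the infimum is over all estimators. With $N=\lfloor(n+1)/2\rfloor$,
$$\frac{\Lambda(n/2,\,n/8)}{e(n+1)}\le\mathcal B_n\le\frac{\Lambda(N/3072,\,2N)}N .$$
The estimator of Theorem 4.1 achieves the upper bound.

In particular, the model built from $(u/60,4v)$ has Bayes risk at least one ninth of the upper bound for $(u,v)$. So the upper bound is optimal, to within a constant factor, among bounds that depend on the two geometries only up to constant factors.

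The next result concerns the range and the confidence level. It uses a standard rare-symbol construction; see [14] and the references there.

*Proposition 6.1:* Let $\mathcal G=\{1,\dots,k\}$ with $2\le k\le e^B$. Take $\rho=1$, $\ell_\theta(z)=B\,\mathbf 1(z\notin\{0,\theta\})$ and $P_\theta=(1-q)\delta_0+q\delta_\theta$, where $q\in(0,1)$. For every posterior there is a $\theta$ such that, under $P_\theta$, we have $R^*=0$ and
$$\mathbf P\big(M(\hat\pi)\ge q\ln(k/2)\big)\ge(1-q)^n .$$

*Proof:* Choose a $\theta$ that receives mass at most $1/k$ on the all-zero sample. On that sample, $M(\hat\pi)\ge-q\ln(1/k+e^{-B})$. ∎

This has two consequences for the uniform prior.

- Take $q=1/(n+1)$ and $k=\lfloor e^{\alpha B/3}\rfloor$, with $\alpha\le1$. The right side of Corollary 4.1 is at most $(\ln4)/N$, while $\mathbf E\,M(\hat\pi)\ge\ln(k/2)/(3eN)$. So a risk bound of that form forces $\alpha=O(1/B)$, and it cannot hold with a fixed $\alpha>0$ for unbounded losses.
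- Take $q=t/(2n)$ with $t\le n$. Then $M(\hat\pi)\ge t\ln(k/2)/(2n)$ with probability at least $e^{-t}$, whereas $r_N\le(\ln k)/N$. So the scale $N\asymp n/t$ in part 2 of Theorem 4.1 is necessary. With $k=\lfloor e^B\rfloor$, so is the term $Bt/n$ in part 3.

## VII. Proofs

The elementary inequalities used below are collected in Proposition A.1.

### A. Proofs for Section II

*Proof of Theorem 2.1:* By Proposition A.1(1),
$$\rho M(\omega)\le\rho R(\theta)+2a\mu-a(1-a)V,$$
where $\mu$ and $V$ are evaluated at $(\theta,\theta')$. The two values of $a$ satisfy $2Na=m/4\pm m/8$ and $Na(1-a)\ge15m/256$. Averaging over $a$ gives
$$\mathbf E_a\,e^{-\rho NM(\omega)}\ge e^{-\rho NR(\theta)}A(\theta,\theta'),\qquad A=e^{-m\mu/4+15mV/256}\cosh(m\mu/8).$$

Let $U(\theta)=\mathbf E_{\theta'\sim\pi}[e^T/A]$. The Cauchy–Schwarz inequality gives $w(\theta)^{-2}\le U(\theta)\,\mathbf E_{\theta'\sim\pi}[e^TA]$. Together with $W\le1$ from Lemma 2.1, this yields
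$$e^{-\rho Ng_N(\hat Q)}\ge\mathbf E_{\theta\sim\pi}\left[e^{-\rho NR(\theta)}w(\theta)^2\,\mathbf E_{\theta'\sim\pi}[e^TA]\right]\ge\mathbf E_{\theta\sim\pi}\frac{e^{-\rho NR(\theta)}}{U(\theta)} .\tag{6}$$

By independence and Proposition A.1(2), the expectation over the sample satisfies
$$\mathbf E\,e^{T(\theta,\theta')}\le\exp\left[-\frac{m\mu}4+\left(\frac{15}{256}-\frac1{48}\right)mV\right]=A\,K_m .$$
Hence $\mathbf E\,U(\theta)\le\kappa_m(\theta)$.

Put $J=e^{-\rho Nr_{m,N}}=\mathbf E_\pi[e^{-\rho NR}/\kappa_m]$. A second application of the Cauchy–Schwarz inequality gives
$$J^2\le\mathbf E_\pi\!\left[e^{-\rho NR}/U\right]\,\mathbf E_\pi\!\left[e^{-\rho NR}U/\kappa_m^2\right].$$
Combining this with (6) and taking the expectation over the sample,
$$\mathbf E\,e^{\rho Ng_N(\hat Q)}\le J^{-2}\,\mathbf E_\pi\!\left[e^{-\rho NR}\,(\mathbf E\,U)/\kappa_m^2\right]\le J^{-1}.\qquad\blacksquare$$

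### B. Proofs for Section III

*Proof of Proposition 3.1:* Write $H(f)=-\mathbf E_Z\ln f(Z)$, which is convex in $f$. Let $\xi(y)=\ln\frac{1+e^y}2$. Define
$$d\gamma\propto e^{-\rho NM(\omega)}dQ,\qquad F=\exp\big(\mathbf E_{\omega\sim\gamma}\ln f_\omega\big),\qquad D_j=D_{KL}(\gamma\|Q_j).$$
Then $H(F)=\rho\,\mathbf E_\gamma M$ and $D_1$ are finite, $F(Z)>0$ almost surely, and
$$NH(F)+D_1=\rho Ng_N(Q).\tag{7}$$

The variational formula for the KL-divergence gives the pointwise bound
$$F\le e^{D_j}f_{\nu_j}.\tag{8}$$
The normalizing constant in (4) is at most one, because $\phi$ is concave. For each of our choices, $y\mapsto\ln\phi(e^y)$ is convex. Jensen's inequality therefore gives, almost surely,
$$\ln\phi\big(F(Z_j)/f_{\nu_j}(Z_j)\big)\le D_j-D_{j+1}.\tag{9}$$
In analyzing Rules A and B we append one independent observation, which the estimator does not use.

*Part 1.* Summing (9) gives $\sum_{j\le N}\ln(F/f_{\nu_j})(Z_j)\le D_1$. Take expectations, then use the convexity of $H$ and (7).

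*Part 2.* We prove a slightly more general statement about Rule B of length $k$. Let $0\le G\le F$ be a fixed function with $H(G)<\infty$. Suppose that $G\le e^bf_{\nu_j}$ for all $j$, for a fixed $b\ge0$. Put $y_j=\ln(G/f_{\nu_j})$ and $\lambda=1/(2+b)$. By Proposition A.1(3),
$$\mathbf E_Z\,e^{-\lambda\xi(y_j(Z))}\le\exp\left[-\tfrac\lambda2\big(H(f_{\nu_j})-H(G)\big)\right].$$
Successive conditioning gives
$$\mathbf E\exp\Big[\lambda\sum_{j\le k}\Big(\tfrac12\big(H(f_{\nu_j})-H(G)\big)-\xi(y_j(Z_j))\Big)\Big]\le1 .$$
By (9) and $G\le F$, we have $\sum_{j\le k}\xi(y_j(Z_j))\le D_1$. The convexity of $H$ now yields
$$\mathbf E\exp\left[\frac{\frac k2\big(H(f_{\hat\pi})-H(G)\big)-D_1}{2+b}\right]\le1 .\tag{10}$$
Take $G=F$, $b=\rho B$ and $k=2N$, and use (7).

*Part 3.* Consider the first run. Put $y_j=\ln(F/f_{\nu_j})$, $h=f_{\bar\nu}$ and $\bar D=\frac1{k-1}\sum_{j=2}^kD_j$. Summation by parts in (9) gives
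$$\sum_{j<k}c_j\,\xi(y_j(Z_j))\le2t\,(D_1-\bar D).$$
Since $\sum_{j<k}c_j=k/2$, the concavity of the logarithm and (8) give
$$F\le e^{D_1+2\bar D}\,h .\tag{11}$$

We have $e^{-\xi(y)}=1-\tanh(y/2)$, and
$$\ln\frac{2F}{F+f_{\nu_j}}=\ln\big(1+\tanh(y_j/2)\big)\le\tanh(y_j/2).$$
As $0\le c_j\le1$, Jensen's inequality gives
$$\mathbf E_Z\,e^{-c_j\xi(y_j)}\le\big(1-\mathbf E_Z\tanh(y_j/2)\big)^{c_j}\le\exp\left[-c_j\Big(H\big(\tfrac{F+f_{\nu_j}}2\big)-H(F)\Big)\right].$$
Let $G=(F+h)/2$. By successive conditioning, Markov's inequality and convexity, with probability at least $1-e^{-t}$,
$$\tfrac k2\big(H(G)-H(F)\big)\le2t\,(D_1-\bar D)+t .\tag{12}$$

Now condition on the first run. The second run uses the functions $(f_\omega+h)/2$. Their geometric mean under $\gamma$ is at least $G$, since $y\mapsto\ln(e^y+h)$ is convex. All their mixtures are at least $h/2$. By (11), the argument for (10) applies with the same $\gamma$ and with $b=1+D_1+2\bar D$. So with probability at least $1-e^{-t}$,
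$$\tfrac k2\big(H(f_{\hat\pi})-H(G)\big)\le D_1+(3+D_1+2\bar D)\,t .\tag{13}$$
When (12) and (13) are added, $\bar D$ cancels:
$$4tN\big(H(f_{\hat\pi})-H(F)\big)\le(3t+1)D_1+4t\le4t\,(D_1+1).$$
The claim follows from (7). ∎

### C. Proofs for Section IV

*Proof of Theorem 4.1:* For part 1, build $\hat Q$ from $m$ observations and apply Rule A to $N-1$ others. Theorem 2.1 and Jensen's inequality give $\mathbf E\,g_N(\hat Q)\le r_{m,N}$. Now use Proposition 3.1(1).

For part 2, build $t$ independent copies of $\hat Q$ with $m=N$, and let $Q$ be their average. Call a copy bad if $\rho N(g_N(\hat Q)-r_N)>\ln(4e^2)$. By Theorem 2.1, each copy is bad with probability at most $1/(4e^2)$. Hence at least half are bad with probability at most $2^t(4e^2)^{-t/2}=e^{-t}$. Since $e^{-\rho Ng_N(Q)}$ is linear in $Q$, outside this event
$$\rho N\big(g_N(Q)-r_N\big)\le\ln(8e^2)<5 .$$
Apply Rule C to the remaining observations and use Proposition 3.1(3).

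For part 3, take $m=N$ and apply Rule B of length $2N$. Proposition 3.1(2), Theorem 2.1 and Jensen's inequality give
$$\mathbf E\exp\left[\frac{\rho N}{2+\rho B}\big(M(\hat\pi)-r_N\big)\right]\le1 .$$
Markov's inequality completes the proof. ∎

*Proof of Corollary 4.1:* Proposition A.1(4) gives $\rho|R(\theta')-R(\theta)|\le2|\mu|+\rho BV$. Therefore
$$K_N(\theta,\theta')\le2e^{-N(|\mu|/8+V/48)}\le2e^{-\alpha\rho N(R(\theta')-R(\theta))}.$$
Thus $\kappa_N(\theta)\le2e^{\alpha\rho NR(\theta)}\Phi(\alpha\rho N)$. Substitute this in (3). ∎

*Proof of Corollary 4.2:* Use $K_N\le e^{-N\delta^2/48}$ in (3), together with
$$\delta(\theta,\theta')^2\ge\tfrac12\delta(\theta',\theta_0)^2-\delta(\theta,\theta_0)^2.\qquad\blacksquare$$

*Proof of Remark 4.1:* Proposition A.1(4) and the variance condition give
$$2\mu\ge\rho\big(R(\theta')-R(\theta)\big)-\rho^2K_0\big(R(\theta)+R(\theta')\big)\ge\tfrac\rho2\big(R(\theta')-3R(\theta)\big).$$
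So $\kappa_N(\theta)\le2e^{3\rho NR(\theta)/32}\Phi(\rho N/32)$. The constant $\beta_\rho$ of [1] satisfies $\mathbf E\,f_\theta(Z)\le1-\rho\beta_\rho R(\theta)$. Hence $\rho M(\nu)\ge1-\mathbf E\,f_\nu(Z)\ge\rho\beta_\rho\mathbf E_\nu R$. Now apply part 1 of Theorem 4.1. ∎

*Proof of Theorem 4.2:* Let $\nu=\hat\pi_\eta$, and let $\nu^+$ be the Gibbs posterior after one more observation $Z_{n+1}$. By exchangeability and Jensen's inequality,
$$\mathbf E\left[\beta\,\mathbf E_{\nu^+}\ell_\theta(Z_{n+1})+D_{KL}(\nu^+\|\pi)\right]=-\mathbf E\ln\mathbf E_\pi e^{-\eta\sum_{i\le n+1}\ell_\theta(Z_i)}\le-\ln\Phi(\beta).$$
The variational formula gives $D_{KL}(\nu^+\|\pi)\ge-\frac\beta2\mathbf E_{\nu^+}R-\ln\Phi(\beta/2)$. Hence
$$\mathbf E\,\mathbf E_{\nu^+}\big[2\ell_\theta(Z_{n+1})-R(\theta)\big]\le\frac2\beta\ln\frac{\Phi(\beta/2)}{\Phi(\beta)}.\tag{14}$$

Condition on the first $n$ observations. Put $\sigma(z)^2=\mathbf{Var}_{\theta\sim\nu}\ell_\theta(z)$ and $\sigma^2=\mathbf E_Z\,\sigma(Z)^2$. Then $\mathbf{Var}_\nu R\le\sigma^2$ by convexity.

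For fixed $z$, let $d\nu_s\propto e^{-s\ell_\theta(z)}d\nu$. The density $d\nu_s/d\nu$ lies in $[e^{-sB},e^{sB}]$, so variances under $\nu_s$ and $\nu$ agree to within these factors. Moreover $\frac d{ds}\mathbf E_{\nu_s}\psi=-\mathbf{Cov}_{\nu_s}(\psi,\ell_\theta(z))$ for bounded $\psi$. Integrating over $s\in[0,\eta]$,
$$\mathbf E_{\nu_\eta}[2\ell_\theta(z)-R]\ge\mathbf E_\nu[2\ell_\theta(z)-R]-\eta e^{\eta B}\big(2\sigma(z)+\sigma\big)\sigma(z).$$
Since $\nu^+=\nu_\eta$ at $z=Z_{n+1}$, the left side of (14) is at least $\mathbf E\,[\mathbf E_\nu R-3\eta e^{\eta B}\sigma^2]$.

Let $\rho'=\min(\rho,1/B)$. The mixture risk is non-increasing in $\rho$, so Taylor's formula gives
$$M(\nu)\le\mathbf E_\nu R-\frac{\sigma^2}{\rho'}\int_0^{\rho'}(\rho'-s)e^{-sB}ds\le\mathbf E_\nu R-\frac{\rho'\sigma^2}e .$$
Finally, $3\eta e^{\eta B}\le0.3\,e^{0.1}\rho'<\rho'/e$. So $\mathbf E\,M(\nu)$ is at most the left side of (14). ∎

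### D. Proofs for Section VI

We use the following inequalities of Haussler and Opper [17]. If $\theta\sim\pi$ and $S$ has density $p_\theta$ given $\theta$, then
$$-\mathbf E_{\theta\sim\pi}\ln\mathbf E_{\theta'\sim\pi}\int\sqrt{p_\theta p_{\theta'}}\le I(\theta;S)\le-\mathbf E_{\theta\sim\pi}\ln\mathbf E_{\theta'\sim\pi}e^{-D_{KL}(p_\theta\|p_{\theta'})}.\tag{15}$$

*Proof of Theorem 6.1:* By the chain rule, $D_{KL}(P_\theta\|\hat P)$ is at least $q$ times the divergence between the two conditional laws of $X'$.

With probability $(1-q)^n\ge1/e$, independently of $\theta$, the sample has no rare observation. It then consists of independent draws $X_1,\dots,X_n$ from $\mathcal N(u_\theta,I)$. Given this event, the smallest possible average of the conditional divergence is $I(\theta;X'\mid X_1,\dots,X_n)$. Therefore
$$\mathcal B_n\ge\frac qe\,I(\theta;X'\mid X_1,\dots,X_n)\ge\frac qe\big[I(\theta;X')-I(\theta;X_1,\dots,X_n)\big].$$
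For $X'$, the affinity in (15) is $\exp(-\|v_\theta-v_{\theta'}\|^2/(8q))$. For $(X_1,\dots,X_n)$, the divergence is $n\|u_\theta-u_{\theta'}\|^2/2$. Since $1/q\ge n$, (15) gives the lower bound.

For the upper bound, use the log-loss with $\rho=1$ under any $P_{\theta_0}$. Given an observation of the first type, $\ell_{\theta'}-\ell_\theta$ is normal with standard deviation $s=\|u_\theta-u_{\theta'}\|\le1$. Whatever its mean, its absolute value is at least $s$ with probability at least $0.31$. Since $\tanh(s/2)\ge0.46s$ and $1-q\ge1/2$, we obtain $V(\theta,\theta')\ge s^2/32$.

Apply Theorem 4.1 and Corollary 4.2 with $\delta^2=s^2/32$, and use $R(\theta)-R(\theta_0)\le\|v_\theta-v_{\theta_0}\|^2$. This gives
$$\mathbf E\,M(\hat\pi)-R(\theta_0)\le\frac1N\ln\frac{\mathbf E_{\theta\sim\pi}e^{-N\|u_\theta-u_{\theta_0}\|^2/3072}}{\mathbf E_{\theta\sim\pi}e^{-2N\|v_\theta-v_{\theta_0}\|^2}} .$$
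The left side is the expected KL-divergence from $P_{\theta_0}$ to the mixture density. Average over $\theta_0\sim\pi$. ∎

## VIII. Discussions

We have shown that, once predictors may be mixed, localization requires neither a variance condition nor control of the tails of the loss. Antisymmetry normalizes the learned prior without reference to a best predictor. The gain from mixing then pays for the fluctuation of each comparison. The resulting complexity disregards competitors that are far from the comparator even when their risk is nearly the same, which localization by risk cannot do.

Some limitations remain. The estimators in Theorem 4.1 split the sample and integrate over pairs, and we have addressed neither their computation nor the best constants. Theorem 6.1 gives optimality over models with a given prior and geometry, not for each individual model. Finally, large nonparametric classes generally call for chaining, and we do not know whether it can be combined with Theorem 2.1 at this level of generality.

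## Appendix I: Elementary Inequalities

*Proposition A.1:*

1) Let $f,f'\ge0$, $\tau=(f-f')/(f+f')$ and $0\le a\le1/2$. Then $(1-a)f+af'\ge f\,e^{-2a\tau+a(1-a)\tau^2}$.

2) If $|\tau|\le1$, then $e^{-\tau/4}\le1-\tau/4+(\frac{15}{256}-\frac1{48})\tau^2$.

3) Let $b\ge0$, $\lambda=1/(2+b)$ and $\xi(y)=\ln\frac{1+e^y}2$. For $y\le b$, we have $e^{-\lambda\xi(y)}\le1-\lambda y/2$.

4) For real $x$, $|x-2\tanh(x/2)|\le|x|\tanh^2(x/2)\le x^2/2$.

*Proof:*

1) We may assume $f>0$, so that $-1<\tau\le1$. Then
$$\ln\frac f{(1-a)f+af'}=\ln\frac{1+\tau}{1+(1-2a)\tau}=\int_{1-2a}^1\left(\tau-\frac{s\tau^2}{1+s\tau}\right)ds .$$
Use $0<1+s\tau\le2$ and integrate.

2) The function $(e^x-1-x)/x^2$ is increasing, and $e^{1/4}-\frac54<0.035<\frac{15}{256}-\frac1{48}$.

3) For $y\le0$, we have $e^{-\xi(y)}=1-\tanh(y/2)\le1-y/2$. The claim follows from $(1+x)^\lambda\le1+\lambda x$.

For $y=2x\ge0$, first note that $\ln\cosh x\ge x^2/(2+x)$. Both sides vanish at zero, and the comparison of derivatives reduces to $(2+x)^2\le2+2e^{2x}$. Since $\lambda\le1/(2+2x)$,
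$$\xi(y)=x+\ln\cosh x\ge\frac x{1-x/(2+2x)}\ge\frac x{1-\lambda x}.$$
Hence $e^{\lambda\xi(y)}\ge1+\lambda\xi(y)\ge1/(1-\lambda x)$.

4) For $x\ge0$, the first inequality is equivalent to $x\le\sinh x$, and both of its sides are even. The second follows from $|\tanh(x/2)|\le\min(1,|x|/2)$. ∎

## References

[1] T. Zhang, "Information theoretical upper and lower bounds for statistical estimation," *IEEE Transactions on Information Theory*, vol. 52, 2006.

[2] V. Vovk, "Aggregating strategies," in *COLT*, 1990.

[3] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *The Annals of Statistics*, vol. 27, 1999.

[4] O. Catoni, *Statistical Learning Theory and Stochastic Optimization*, Lecture Notes in Mathematics, vol. 1851. Springer, 2004.

[5] J.-Y. Audibert, "Fast learning rates in statistical inference through aggregation," *The Annals of Statistics*, vol. 37, 2009.

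[6] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, "Local risk bounds for statistical aggregation," in *COLT*, 2023, arXiv:2306.17151.

[7] P. Grünwald and N. Mehta, "Fast rates for general unbounded loss functions: From ERM to generalized Bayes," *Journal of Machine Learning Research*, vol. 21, 2020.

[8] Y. Baraud, "From robust tests to Bayes-like posterior distributions," arXiv:2107.12011.

[9] Y. Baraud and L. Birgé, "Rho-estimators revisited: General theory and applications," *The Annals of Statistics*, vol. 46, 2018.

[10] W. Stein and P. Mizzi, "The harmonic consistency index for the analytic hierarchy process," *European Journal of Operational Research*, vol. 177, 2007.

[11] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," in *NIPS*, 2007.

[12] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi, "High-probability risk bounds via sequential predictors," arXiv:2308.07588.

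[13] L. Orseau, T. Lattimore, and S. Legg, "Soft-Bayes: Prod for mixtures of experts with log-loss," in *ALT*, 2017.

[14] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy, "Ratio covers of convex sets and optimal mixture density estimation," arXiv:2602.16142.

[15] M. M. Høgsgaard, P. Rebeschini, and T. Wegel, "Aggregation with exponential weights is optimal in expectation," arXiv:2607.02247.

[16] M. M. Høgsgaard, P. Rebeschini, and T. Wegel, "Reconciling universal and uniform learning with Q-aggregation," arXiv:2609.05041.

[17] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *The Annals of Statistics*, vol. 25, 1997.
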